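# Bootstrapping Average Value at Risk of Collective Risks: Exact Conditions for i.i.d. Claims

Claude

*Autonomous unpublished manuscript*

**Abstract:** The empirical plug-in estimator of the Average Value at Risk of a collective risk is studied for integrable claims and a known claim number distribution with finite positive mean. For i.i.d. claims, two conditions are shown to be jointly necessary and sufficient for a centered normal limit at rate $\sqrt n$: finite variance of the influence function and an explicit condition on the quantile. The same conditions are necessary and sufficient for almost sure consistency, at this rate, of Efron's bootstrap and of a multiplier bootstrap. No further moment of the claim number is assumed. For strictly stationary, strongly mixing claims satisfying the quantile condition, the blockwise bootstrap is shown to be almost surely consistent under a moment of order $r>2$, a polynomial mixing rate with exponent above $r/(r-2)$, and diverging block lengths of order $O(n^\gamma)$, $\gamma<1$.

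**Keywords:** Average Value at Risk; compound distribution; influence function; multiplier bootstrap; blockwise bootstrap; necessary and sufficient conditions

## 1. Introduction

Fix $\alpha\in(0,1)$, and let $\mathbf F_1$ be the set of distribution functions with finite first absolute moment. The Average Value at Risk, or Expected Shortfall, of $G\in\mathbf F_1$ is
$$\mathcal R_\alpha(G):=\frac1{1-\alpha}\int_\alpha^1G^\leftarrow(u)\,du,$$
where $G^\leftarrow$ is the lower quantile function. In the collective risk model with claim size distribution $F$ and claim number distribution $p=(p_k)_{k\ge0}$, the total claim has distribution $\mathcal C_p(F):=\sum_kp_kF^{*k}$. We are interested in
$$T(F):=\mathcal R_\alpha(\mathcal C_p(F))$$
and its estimator $T(\widehat F_n)$, where $\widehat F_n$ is the empirical distribution function of observed claims $X_1,\dots,X_n$. A single risk corresponds to $p_1=1$.

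For single risks and i.i.d. data the limit theory is well understood. Asymptotic normality holds if the positive part of the risk is square integrable and the $\alpha$-quantile is unique (Wei and Zitikis 2023; Gribkova et al. 2025). A non-unique quantile produces a non-normal limit (Stigler 1973; Guigues et al. 2016). Failure of the bootstrap at such points of non-differentiability is a familiar phenomenon (Dümbgen 1993; Fang and Santos 2019).

Less is known for collective risks. Pitts (1994) differentiated $\mathcal C_p$ in weighted supremum norms. Building on this, Beutner and Zähle (2018, Theorem 2) proved asymptotic normality and almost sure bootstrap consistency for $T(\widehat F_n)$. They assumed that $\mathcal C_p(F)$ has a unique $\alpha$-quantile and that
$$\int|x|^{2\lambda}\,dF(x)<\infty\quad\text{and}\quad\sum_kk^{1+\lambda}p_k<\infty\qquad\text{for some }\lambda>1.\tag{1}$$
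This is the closest earlier result known to us. Their Theorem 3 and Corollary 4 treat the blockwise bootstrap under geometric $\beta$-mixing, more than four moments, and block lengths $O(n^\gamma)$ with $\gamma<1/2$. Lauer and Zähle (2015, 2017) consider a different regime, in which a deterministic number of claims grows with $n$.

Our main contribution is to replace (1) and the uniqueness of the quantile by conditions that are necessary and sufficient. For nonnegative claims, (1) becomes $\int x^2\,dF<\infty$ and $\sum_kkp_k<\infty$, so that one moment of the claim number suffices where more than two were required. For real-valued claims, the exact condition links the left tail of $F$ to the tail of $p$ and depends on the sign of the mean. We also weaken the moment, mixing and block length assumptions for dependent data. The norm estimates used to differentiate $\mathcal C_p$ lose powers of $k$. We avoid this loss by a Fourier bound for the terms with $k\lesssim n$ and a truncation adapted to $F$.

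Section 2 states and illustrates the results, Section 3 proves the theorems, and Section 4 concludes. Appendix A contains the auxiliary estimates for i.i.d. data, and Appendix B those for the blockwise bootstrap.

## 2. Main Results

Throughout we assume
$$F\in\mathbf F_1\qquad\text{and}\qquad 0<m:=\sum_kkp_k<\infty.\tag{2}$$
Apart from the trivial cases $m=0$ and $F=\delta_0$, this is exactly what is needed for $\mathcal C_p(F)$ and, almost surely, $\mathcal C_p(\widehat F_n)$ to lie in the domain $\mathbf F_1$ of $\mathcal R_\alpha$.

We identify distribution functions with measures and write $G[h]:=\int h\,dG$. Let $X$ have law $F$ and mean $\mu$, and let $S_k$ be a sum of $k$ independent copies of $X$. We write $\mathbb E_G$ when the summands have law $G$ instead. Put
$$\psi^G_{k,t}(x):=\mathbb E_G\big[(x+S_{k-1}-t)^+-(S_{k-1}-t)^+\big],\qquad\psi_t:=\sum_{k\ge1}kp_k\psi^F_{k,t}.$$
The function $\psi_t$ is nondecreasing and $m$-Lipschitz, and $|\psi_t-\psi_{t'}|\le m|t-t'|$. Let $q(G):=\mathcal C_p(G)^\leftarrow(\alpha)$, and let
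$$q:=q(F),\qquad q':=\inf\{x:\mathcal C_p(F)(x)>\alpha\}.$$
Our two conditions are the following.

**(V)** $\mathbb E[\psi_q(X)^2]<\infty$.

**(Q)** Either $q=q'$, or $F^{*k}(q)\in\{0,1\}$ for every $k$ with $p_k>0$.

Condition (V) does not change if $q$ is replaced by any other $t$. The second alternative in (Q) says that the claim number alone determines whether the total claim exceeds $q$.

### 2.1. The Case of i.i.d. Observations

Let $(X_i)$ be i.i.d. with law $F$ on $(\Omega,\mathcal F,\mathbb P)$. Set $\widehat F_n^*:=\frac1n\sum_{i\le n}W_{ni}\mathbb 1_{[X_i,\infty)}$, where the weights are defined on a second space $(\Omega',\mathcal F',\mathbb P')$ and follow one of two schemes.

**S1.** $(W_{n1},\dots,W_{nn})$ is multinomial with $n$ trials and equal cell probabilities.

**S2.** $W_{ni}=Y_i/\overline Y_n$, where the $Y_i\ge0$ are i.i.d. with $\operatorname{Var}'[Y_1]^{1/2}=\mathbb E'[Y_1]\in(0,\infty)$ and $\overline Y_n$ is their sample mean. If $\overline Y_n=0$, we set $W_{ni}=1$.

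Write
$$D_n:=\sqrt n\,\big(T(\widehat F_n)-T(F)\big),\qquad D_n^*:=\sqrt n\,\big(T(\widehat F_n^*)-T(\widehat F_n)\big).$$
The symbol $\rightsquigarrow$ denotes convergence in distribution. Normal laws may be degenerate.

**Theorem 1.** *Assume (2) and either S1 or S2.*

*(a) The sequence $(D_n)$ is tight if and only if (V) holds. In that case $D_n\rightsquigarrow Z_q\wedge Z_{q'}$, where $(Z_q,Z_{q'})$ is centered normal with the covariance matrix of $(\psi_q(X),\psi_{q'}(X))/(1-\alpha)$.*

*(b) The following are equivalent.*

- *(i) Conditions (V) and (Q) hold.*
- *(ii) $D_n$ converges in distribution to a centered normal law.*
- *(iii) There is a law $\nu$ on $\mathbb R$ such that $D_n\rightsquigarrow\nu$ and $D_n^*(\omega,\cdot)\rightsquigarrow\nu$ for $\mathbb P$-a.e. $\omega$.*

*If they hold, all these limits equal $\mathcal N(0,\sigma^2)$ with $\sigma^2=\operatorname{Var}[\psi_q(X)]/(1-\alpha)^2$.*

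Condition (V) can be checked without computing convolutions. If $\mu\ge0$ and $0<\mathbb E[(X^+)^2]<\infty$, let $b_k$ be the unique positive solution $b$ of
$$k\big(\mathbb E[(X^+)^2]+\mu b+\mathbb E[X^-(X^-\wedge b)]\big)=b^2,$$
and put
$$\chi(y):=\sum_{k\ge1}kp_k\,(y\wedge b_k),\qquad y\ge0.$$

**Proposition 1.** *Assume (2) and $F\neq\delta_0$. If $\mu<0$, then (V) holds if and only if $\mathbb E[(X^+)^2]<\infty$. If $\mu\ge0$, then (V) holds if and only if $\mathbb E[(X^+)^2]<\infty$ and $\mathbb E[\chi(X^-)^2]<\infty$.*

The proof is in Appendix A.1.

### 2.2. The Case of Strongly Mixing Observations

Now let $(X_i)$ be strictly stationary with marginal law $F$ and strong mixing coefficients $a(i)$. Given a block length $\ell_n<n$, put $k_n:=\lceil n/\ell_n\rceil$. Under $\mathbb P'$, draw $k_n$ starting points independently and uniformly from $\{1,\dots,n-\ell_n+1\}$. The first $k_n-1$ start blocks of $\ell_n$ consecutive observations, and the last starts a block of length $n-(k_n-1)\ell_n$. Let $\widehat F_n^*$ be the empirical distribution function of the resulting $n$ values, and let $\widehat C_n:=\mathbb E'[\widehat F_n^*]$. We assume the following.

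**A1.** $\mathbb E|X|^r<\infty$ for some $r>2$.

**A2.** $a(i)=O(i^{-\vartheta})$ for some $\vartheta>r/(r-2)$.

**A3.** $\ell_n\to\infty$ and $\ell_n=O(n^\gamma)$ for some $\gamma\in(0,1)$.

**Theorem 2.** *Assume (2), (Q) and A1–A3, and put*
$$\sigma^2:=(1-\alpha)^{-2}\sum_{i\in\mathbb Z}\operatorname{Cov}\big(\psi_q(X_1),\psi_q(X_{1+|i|})\big).$$
*Then $D_n\rightsquigarrow\mathcal N(0,\sigma^2)$ and*
$$\sqrt n\,\big(T(\widehat F_n^*(\omega,\cdot))-T(\widehat C_n(\omega))\big)\rightsquigarrow\mathcal N(0,\sigma^2)\qquad\text{for }\mathbb P\text{-a.e. }\omega.$$
*The last assertion also holds with $\widehat F_n$ in place of $\widehat C_n$.*

Conditions A1 and A2 are those used for almost sure block bootstrap consistency of sample means by Shao and Yu (1993) and Sharipov and Wendler (2012). Theorem 2 shows that they also suffice for $T$, for every claim number distribution with finite mean. We do not claim that they are necessary.

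### 2.3. Applications

#### 2.3.1. Premiums for Nonnegative Claims

For $X\ge0$, Condition (V) is equivalent to $\mathbb E[X^2]<\infty$. Under this condition and (Q), Theorem 1 justifies the bootstrap for the premium $T(F)$ even when the claim number has infinite variance. An example is $p_k\asymp k^{-1-c}$ with $1<c\le2$, which (1) excludes.

The quantile need not be unique. If $p_0=\alpha$ and $X\ge1$, then $q=0<q'$, yet (Q) holds. For a single risk, by contrast, (Q) is equivalent to $q=q'$.

#### 2.3.2. Losses Offset by Heavy-Tailed Gains

Let $\mathbb E[(X^+)^2]<\infty$, $\mathbb P[X<-y]\asymp y^{-a}$ as $y\to\infty$, and $p_k\asymp k^{-1-c}$, where $a,c\in(1,2)$. Then $X$ and the claim number both have infinite variance. We have $b_k\asymp k$ if $\mu>0$, and $b_k\asymp k^{1/a}$ if $\mu=0$. Under (Q), Proposition 1 shows that the statements of Theorem 1(b) hold

- for all such $a$ and $c$, when $\mu<0$;
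- if and only if $c>\frac12+\frac1a$, when $\mu=0$;
- if and only if $c>2-\frac a2$, when $\mu>0$.

## 3. Proofs of Main Results

We exclude the trivial case $F=\delta_0$. The letter $C$ denotes constants that do not depend on $n$, $k$ or $s$. In statements about $\mathbb P'$ they may depend on $\omega$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to Lebesgue measure.

### 3.1. Average Value at Risk Functional

For $G\in\mathbf F_1$ put
$$\theta_k(G,t):=\mathbb E_G[(S_k-t)^+],\qquad\Theta(G,t):=\sum_kp_k\theta_k(G,t),\qquad\Phi_G(t):=t+\frac{\Theta(G,t)}{1-\alpha}.$$
The function $\Phi_G$ is convex with right derivative $(\mathcal C_p(G)-\alpha)/(1-\alpha)$. By Rockafellar and Uryasev (2002),
$$T(G)=\min_t\Phi_G(t)=\Phi_G(q(G)).$$

Telescoping $G^{*k}-P^{*k}$, as in Pitts (1994), and integrating by parts gives, for $G,P\in\mathbf F_1$,
$$\theta_k(G,t)-\theta_k(P,t)=\sum_{j=0}^{k-1}\int(P-G)(x)\,\big(1-G^{*j}*P^{*(k-1-j)}(t-x)\big)\,dx.\tag{3}$$
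Convolution with a probability measure is a contraction in each of our three norms. Hence, in each of them,
$$\|G^{*j}*P^{*i}-F^{*(i+j)}\|\le j\|G-F\|+i\|P-F\|,\qquad\|\mathcal C_p(G)-\mathcal C_p(P)\|\le m\|G-P\|.\tag{4}$$
Since $\psi^F_{k,t}$ has derivative $1-F^{*(k-1)}(t-x)$ almost everywhere, (3) and (4) imply
$$\begin{aligned}&\big|\theta_k(G,t)-\theta_k(P,t)-k(G-P)[\psi^F_{k,t}]\big|\\&\qquad\le\min\big\{k\|G-P\|_1,\ k^2\|G-P\|_2(\|G-F\|_2+\|P-F\|_2)\big\}.\end{aligned}\tag{5}$$

**Lemma 1.** *Let $P_n\in\mathbf F_1$ be deterministic and $G_n\in\mathbf F_1$ random, all concentrated on the support of $F$. Assume $\|P_n-F\|_2\to0$ and $\|G_n-P_n\|_2=O_p(n^{-1/2})$. Put $\Delta_n:=\sqrt n(\Phi_{G_n}-\Phi_{P_n})$. Then $\sqrt n(T(G_n)-T(P_n))$ equals*

- *(a) $\Delta_n(q)+o_p(1)$, if (Q) holds;*
- *(b) $\Delta_n(q)\wedge\Delta_n(q')+o_p(1)$, if $P_n=F$ for all $n$;*
- *(c) $\Delta_n(q)+o_p(1)$ along any subsequence on which $\sqrt n(\Phi_{P_n}(q')-\Phi_{P_n}(q))\to\infty$.*

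**Proof.** For any minimizers $t_n^*$ of $\Phi_{G_n}$ and $t_n$ of $\Phi_{P_n}$,
$$\Delta_n(t_n^*)\le\sqrt n\,(T(G_n)-T(P_n))\le\Delta_n(t_n).\tag{6}$$
By (4) and the Cauchy–Schwarz inequality,
$$|\Delta_n(t)-\Delta_n(t')|\le C|t-t'|^{1/2}\sqrt n\,\|G_n-P_n\|_2.\tag{7}$$
If $G$ is concentrated on $\operatorname{supp}F$, then $\operatorname{supp}G^{*k}\subseteq\operatorname{supp}F^{*k}$. Thus $\mathcal C_p(G)$ has no mass in $(q,q')$, and $q(G)\notin(q,q')$. By (4), $\mathcal C_p(P_n)$ and $\mathcal C_p(G_n)$ converge weakly to $\mathcal C_p(F)$, the latter in probability. The distances of $q(P_n)$ and $q(G_n)$ from $\{q,q'\}$ therefore tend to zero in the same sense.

Together with (6) and (7), this proves (a) when $q=q'$. It also proves (b), since both $q$ and $q'$ minimize $\Phi_F$.

Suppose that $q<q'$ and (Q) holds. Each $F^{*k}$ with $p_k>0$ is concentrated on one of the sets $(-\infty,q]$ and $[q',\infty)$, and $G_n^{*k}$ and $P_n^{*k}$ are concentrated on the same set. Hence $\mathcal C_p(G_n)=\mathcal C_p(P_n)=\alpha$ on $[q,q')$, and we may take $t_n^*=t_n=q$ in (6).

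In (c), (7) shows that with probability tending to one, both $\Phi_{P_n}$ and $\Phi_{G_n}$ are larger at $q'$ than at $q$. By convexity, $q(P_n)$ and $q(G_n)$ are then smaller than $q'$, and hence at most $q$. So they converge to $q$, and (6) and (7) apply. ∎

### 3.2. Compound Distribution Functional

In the setting of Section 2.1 we treat two cases together.

- In the *sampling case*, $(G_n,P_n)=(\widehat F_n,F)$ under $\mathbb P$.
- In the *bootstrap case*, $(G_n,P_n)=(\widehat F_n^*(\omega,\cdot),\widehat F_n(\omega))$ under $\mathbb P'$, with $\omega$ outside a null set.

Let $\mathsf E$ denote the corresponding expectation. For $h$ with values in a separable Hilbert space,
$$\mathsf E\,G_n[h]=P_n[h],\qquad\mathsf E\|(G_n-P_n)[h]\|^2\le\frac Cn\,P_n[\|h\|^2].\tag{8}$$
This is clear in the sampling case. In the bootstrap case the weights are exchangeable with sum $n$, so for $n\ge2$
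$$\mathbb E'\Big\|\sum_i(W_{ni}-1)h_i\Big\|^2=\frac n{n-1}\operatorname{Var}'[W_{n1}]\sum_i\|h_i-\bar h\|^2.$$
The variance is at most $1$ in S1. In S2, normalize $\mathbb E'Y_1=1$. Then $\mathbb E'W_{n1}^2\le4\mathbb E'Y_1^2+n^2\mathbb P'[\overline Y_n<1/2]$, and the last probability decays exponentially because $Y_i\ge0$.

Taking $h(x)=\mathbb 1_{[x,\infty)}-\mathbb 1_{[0,\infty)}\in L^2(\mathbb R)$ in (8) gives $\|G_n-P_n\|_2=O_p(n^{-1/2})$. Also $\|P_n-F\|_2^2\le\|P_n-F\|_\infty(P_n+F)[|x|]\to0$. Thus Lemma 1 applies in both cases.

If $u_s\to0$ pointwise and $\sup_s|u_s|\in L^2(F)$, then
$$\lim_{s_0\to\infty}\limsup_{n\to\infty}\ \sup_{s\ge s_0}P_n[u_s^2]=0.\tag{9}$$
To see this, apply the strong law of large numbers to $\sup_{s\ge s_0}u_s^2$ and use dominated convergence.

The main step is the following linearization.

**Proposition 2.** *Assume (2) and (V), and fix $t\in\mathbb R$. In the sampling case, and for almost every $\omega$ in the bootstrap case,*
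$$\Theta(G_n,t)-\Theta(P_n,t)=(G_n-P_n)[\psi_t]+o_p(n^{-1/2}).$$

By Proposition 1, $\mathbb E[(X^+)^2]<\infty$. We omit the argument $t$ of $\theta_k$ and $\Theta$, and write $\tau_y(x):=x\vee(-y)$.

**Proof for $\mu<0$.** Choose $L,c>0$ with $F[\tau_L]<-2c$. Call $G$ *good* if
$$G[\tau_L]\le-2c\quad\text{and}\quad G[\tau_L^2+|x|]\le F[\tau_L^2+|x|]+1.$$
Then $P_n$ is good for large $n$. By (8), $\mathsf E|(G_n-P_n)[h]|\le CA/\sqrt n+2P_n[|h|\mathbb 1_{\{|h|>A\}}]$ for every $A>0$. Hence $G_n$ is good with probability tending to one.

Let $S$ be a sum of $k-1$ independent variables with good laws, and let $k$ be so large that $t+2c(k-1)\ge3ck/2$. Chebyshev's inequality for the sum of the truncated variables, and Markov's inequality for $|S-t|$, give
$$\mathbb P[S>t-x]\le\frac{Ck}{(k+|x|)^2}\quad(x\le ck),\qquad\mathbb P[S\le t-x]\le\frac{Ck}x\quad(x>ck).$$
By (3), for good $G$ and $P$,
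$$\frac{|\theta_k(G)-\theta_k(P)|}k\le\big|(G-P)[(x-ck)^+]\big|+C\int_{-\infty}^{ck}\frac{k\,|G-P|(x)}{(k+|x|)^2}\,dx+C\int_{ck}^\infty\frac{k\,|G-P|(x)}x\,dx.$$
Since $P_n[(x^+)^2]$ is bounded, (8) gives $\mathsf E|G_n-P_n|(x)\le Cn^{-1/2}/(1\vee x)$. For $(G,P)=(G_n,P_n)$, each term on the right therefore has expectation at most $Cn^{-1/2}$.

Consequently, for large $K$, the terms with $k>K$ contribute at most $C\sum_{k>K}kp_k$ in mean to $\sqrt n(\Theta(G_n)-\Theta(P_n))$ on the event that $G_n$ is good. The functions $\sum_{k>K}kp_k\psi^F_{k,t}$ tend to zero as $K\to\infty$ and are dominated by $|\psi_t|$, so (8) and (9) control their contribution to the linear term. For $k\le K$ use (5). Letting $n\to\infty$ and then $K\to\infty$ completes this case. ∎

**Proof for $\mu\ge0$.** Now $h_0(x):=1+x^++\chi(x^-)$ belongs to $L^2(F)$ by Proposition 1. Given $n$, define $s$, $M$ and $B$ by
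$$M=2^s,\qquad M/2<n\le M,\qquad B=b_M.$$
Take $n$ so large that $B\ge|t|$. Let $G^y$ be the image of $G$ under $\tau_y$, and let $\overline G:=G^B$. We use the properties (A1) and (A2) of $b_k$ from Appendix A.1 throughout.

*Step 1: Truncation.* We show that $\Theta(\overline G)-\Theta(G)$ is negligible for $G=F$, $\widehat F_n$ and $\widehat F_n^*$. Put
$$\beta_k(G):=k\,(G[\tau_{b_k}])^++(k\,G[\tau_{b_k}^2])^{1/2}.$$
For $j\le k$ and $y\ge b_k$ we have $\tau_y\le\tau_{b_k}$, and hence $\mathbb E_{G^y}[S_j^+]\le\beta_k(G)$. Also $\beta_k(F)\le2b_k$.

Truncation at level $y\ge|t|$ changes $(S_k-t)^+$ only if some summand is below $-y$. In that event the new value is at most the positive part of the sum of the other $k-1$ truncated summands. Thus
$$0\le\theta_k(G^y)-\theta_k(G)\le k\,G[\mathbb 1_{\{x<-y\}}]\,\beta_k(G)\qquad(y\ge b_k\vee|t|).\tag{10}$$

Consider first $G=F$. For $k\le M$ apply (10) with $y=B$. For $k>M$, passing from level $B$ to level $b_k$ changes $\theta_k$ by at most $k\,\mathbb E[X^-\wedge b_k;X^->B]$, and then (10) applies with $y=b_k$. Altogether
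$$0\le\Theta(\overline F)-\Theta(F)\le3\,\mathbb E[\chi(X^-);X^->B]=o(M^{-1/2}),$$
by the Cauchy–Schwarz inequality and $\mathbb P[X^->B]\le1/M$.

Now let $G\in\{\widehat F_n,\widehat F_n^*\}$, and put $N_s:=\#\{i\le M:X_i<-B\}$. If $N_s=0$, then $\overline G=G$. For $k>M$, splitting the summands into groups of size at most $M$ gives $\theta_k(\overline G)\le(2k/M)(B+\beta_M(G))$. Combining this with (10) for $k\le M$ yields
$$0\le\Theta(\overline G)-\Theta(G)\le2\big(G[\mathbb 1_{\{x<-B\}}]+N_s/M\big)\,\Gamma(G),$$
where
$$\Gamma(G):=\sum_{k\ge1}kp_k\big(b_{k\wedge M}+\beta_{k\wedge M}(G)\big).$$
By (8), $\mathbb E'\widehat F_n^*[\mathbb 1_{\{x<-B\}}]=\widehat F_n[\mathbb 1_{\{x<-B\}}]\le2N_s/M$. Since $k\wedge M\le2n$, (8) also gives $\mathbb E'\Gamma(\widehat F_n^*)\le C\,\Gamma(\widehat F_n)$. By Markov's inequality for each factor, it suffices to prove
$$M^{-1/2}N_s\max_{M/2<n\le M}\Gamma(\widehat F_n)\to0\qquad\mathbb P\text{-a.s.}\tag{11}$$

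For $k\le M$, let $f_k$ and $\tilde f_k$ be the functions $\tau_{b_k}$ and $(x^-\wedge b_k)^2/b_k$, centered under $F$. Both have variance at most $b_k^2/k$, and both are bounded in absolute value by $2b_k$ on $(-\infty,-B)$. We use $z\le b_k+z^2/b_k$, the bound $k\le b_k^2/b_1^2$, and the almost sure boundedness of $\widehat F_n[(x^+)^2]$. They give
$$\beta_k(\widehat F_n)\le C(\omega)b_k+d_{s,k},$$
where
$$d_{s,k}:=\frac{2k}M\Big(\max_{j\le M}\Big|\sum_{i\le j}f_k(X_i)\Big|+\max_{j\le M}\Big|\sum_{i\le j}\tilde f_k(X_i)\Big|\Big).$$
The maximum in (11) is therefore at most $C(\omega)\chi(B)+A_s$, with $A_s:=\sum_kkp_k\,d_{s,k\wedge M}$.

The functions $\sqrt M\chi(x^-)\mathbb 1_{\{x^->B\}}$ are bounded by $\sqrt Mh_0$. Their means are at most the square summable numbers $e_s'$ of Lemma A1. Lemma A2 now gives $M^{-1/2}N_s\chi(B)\to0$ almost surely.

For $A_s$, condition on $\{X_i<-B,\,X_j<-B\}$, where $i=j$ is allowed. The other observations remain i.i.d. with law $F$. By Doob's inequality, the conditional $L^2$-norm of $d_{s,k}$ is at most
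$$\frac{4k}M\big(2b_k\sqrt{M/k}+4b_k\big)\le Cb_k\sqrt{k/M}.$$
So the conditional $L^2$-norm of $A_s$ is at most $C\eta_s$, with $\eta_s$ as in Lemma A1. Summing over $i,j\le M$ and using $M\,\mathbb P[X^->B]\le1$, we obtain
$$M^{-1}\mathbb E[N_s^2A_s^2]\le CM^{-1}\eta_s^2\,\mathbb E[N_s^2]\le C\eta_s^2\,\mathbb P[X^->B].$$
This is summable in $s$ by Lemma A1, which proves (11).

*Step 2: The terms with $k>M$.* We have
$$\big|\theta_k(\overline G)-(kG[\tau_B]-t)^+\big|\le(kG[\tau_B^2])^{1/2}.$$
Since $k>n$, (8) implies
$$\sqrt n\sum_{k>M}p_k\,\mathsf E\big|\theta_k(\overline G_n)-\theta_k(\overline P_n)\big|\le C\,P_n[u_s^2]^{1/2},\qquad u_s:=|\tau_B|\sum_{k>M}kp_k.$$
Here $u_s\to0$ pointwise, and $u_s\le Ch_0$ because $b_k\ge B$ for $k>M$. By (9), the bound tends to zero.

*Step 3: The terms with $k\le M$.* Let $\varphi$ be the characteristic function of $\overline F$, and let $d:=1-|\varphi|^2$. Consider the complex space $L^2(w_s(u)\,du)$ with norm $\|\cdot\|$, and its elements $\xi_s(x)$, where
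$$w_s(u):=\frac1{u^2}\sum_{k\le M}p_k\min\{k^2,4/d(u)^2\},\qquad\xi_s(x)(u):=e^{iu\tau_B(x)}-\varphi(u).$$
Put $\psi^{(s)}:=\sum_{1\le k\le M}kp_k\,\psi^{\overline F}_{k,t}\circ\tau_B$. Lemma A3 gives, for every $G\in\mathbf F_1$,
$$\Big|\sum_{k\le M}p_k\big(\theta_k(\overline G)-\theta_k(\overline F)\big)-(G-F)[\psi^{(s)}]\Big|\le\|G[\xi_s]\|^2.\tag{12}$$

We check that $g_s:=M^{-1/2}\|\xi_s\|^2$ satisfies the assumptions of Lemma A2. Jensen's inequality and (A3) give
$$\|\xi_s(x)\|^2\le2\pi\sum_{k\le M}k^2p_k\big(|\tau_B(x)|+\mathbb E|X|\big).$$
Since $k(x^-\wedge B)\le M(x^-\wedge b_k)$ for $k\le M$, it follows that $g_s\le C\sqrt M\,h_0$.

Next, $\mathbb E|\xi_s(X)(u)|^2=d(u)$, and
$$\min\{k^2d,4/d\}\le2k\min\{1,kd\}\le4k\big(1-(1-d)^k\big).$$
The function $(1-d)^k$ is the characteristic function of the difference of two independent variables with law $\overline F^{*k}$. By (A3),
$$F[g_s]\le CM^{-1/2}\sum_{k\le M}kp_k\,\mathbb E_{\overline F}\big|S_k-\mathbb E_{\overline F}S_k\big|.$$
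Write $\tau_B=\tau_{b_k}-(\tau_{b_k}-\tau_B)$, and bound the centered sum of the first part in $L^2$ and that of the second part in $L^1$. With $v$ and $\kappa$ as in Appendix A.1, the last expectation is at most
$$\sqrt k\,v(b_k)+2k\,\mathbb E[X^-\wedge B;X^->b_k].$$
For $y\ge b_k$ we have $ky\le b_k\kappa(y)$, because $\kappa(y)/y$ is nondecreasing. Taking $y=X^-\wedge B$, we conclude that $F[g_s]\le C(e_s+e_s')$. This is square summable by Lemma A1. Lemma A2 yields
$$V_s:=\frac1M\sum_{i\le M}g_s(X_i)\to0\qquad\mathbb P\text{-a.s.}$$

For fixed $s$, the sums $U_n:=\sum_{i<j\le n}\operatorname{Re}\langle\xi_s(X_i),\xi_s(X_j)\rangle$ form a martingale. Their summands are orthogonal, so $\mathbb E[U_M^2]\le M^3F[g_s]^2$. Moreover,
$$\max_{M/2<n\le M}\sqrt M\,\|\widehat F_n[\xi_s]\|^2\le4V_s+8M^{-3/2}\max_{n\le M}|U_n|.$$
By Doob's inequality, the second moments of the last term are summable in $s$. Hence the left-hand side tends to zero almost surely. By (8), also
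$$\sqrt M\,\mathbb E'\|(\widehat F_n^*-\widehat F_n)[\xi_s]\|^2\le CV_s\to0.$$
In both cases, then, the right-hand side of (12) is $o_p(n^{-1/2})$ for $G=G_n$ and for $G=P_n$.

*Step 4: The linear term.* Steps 1–3 give
$$\Theta(G_n)-\Theta(P_n)=(G_n-P_n)[\psi^{(s)}]+o_p(n^{-1/2}).$$
For $k\le M$,
$$\big|\psi^{\overline F}_{k,t}(\tau_B(x))\big|\le x^++\mathbb E_{\overline F}\big[x^-\wedge(S_{k-1}-t)^+\big]\le x^++x^-\wedge(2b_k+|t|).$$
Thus $|\psi^{(s)}|\le Ch_0$. Dominated convergence gives $\psi^{(s)}\to\psi_t$ pointwise. By (8) and (9), we may replace $\psi^{(s)}$ by $\psi_t$. ∎

### 3.3. Composition of the Two Functionals

**Proof of Theorem 1(a).** Under (V), the convergence follows from Proposition 2, Lemma 1(b) and the central limit theorem.

For the converse we combine a change of measure in the style of Chapman and Robbins (1951) with a monotone coupling. Suppose $(D_n)$ is tight, and choose $A$ with $\mathbb P[|D_n|>A]\le1/100$ for all $n$. Let $f$ be bounded and nondecreasing, with $F[f]=0$ and $F[f^2]=1$. For large $n$, the probability measure $(1+f/\sqrt n)\,dF$ has distribution function
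$$F^{(n)}=F-J/\sqrt n,\qquad J(x):=F[f\mathbb 1_{(x,\infty)}]\in[0,1].$$

Generate samples of size $n$ from $F$ and $F^{(n)}$ by applying their quantile functions to the same uniform variables. The empirical distribution functions $\widehat F_n$ and $\widehat F_n'$ then satisfy $\widehat F_n'\le\widehat F_n$. The likelihood ratio of the two sample laws has second moment $(1+1/n)^n\le e$. By the Cauchy–Schwarz inequality,
$$\mathbb P\big[\sqrt n\,|T(\widehat F_n')-T(F)|>A\big]\le\sqrt{e/100}.$$
Therefore
$$\mathbb P\big[\sqrt n\,(T(\widehat F_n')-T(\widehat F_n))\le2A\big]\ge4/5.\tag{13}$$

Both empirical distribution functions converge uniformly to $F$ in probability. By (4), $q(\widehat F_n')\le t:=q'+1$ with probability tending to one. For $(G,P)=(\widehat F_n',\widehat F_n)$, the integrands in (3) are nonnegative and nonincreasing in $t$. On the event just described, the first inequality in (6) therefore gives, for every $K$,
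$$T(\widehat F_n')-T(\widehat F_n)\ge\sum_{k\le K}p_k\sum_{j<k}\int_{-K}^K(\widehat F_n-\widehat F_n')(x)\big(1-(\widehat F_n')^{*j}*\widehat F_n^{*(k-1-j)}(t-x)\big)\,dx.$$

The variable $n(\widehat F_n-\widehat F_n')(x)$ is binomial with parameters $n$ and $J(x)/\sqrt n$. Hence $\mathbb E|\sqrt n(\widehat F_n-\widehat F_n')(x)-J(x)|\le n^{-1/4}$. By (4), $\sqrt n$ times the lower bound converges in probability to
$$\sum_{k\le K}kp_k\int_{-K}^KJ(x)\big(1-F^{*(k-1)}(t-x)\big)\,dx.$$
By (13), this constant is at most $2A$. Letting $K\to\infty$ gives $F[f\psi_t]=\int J\psi_t'\,dx\le2A$.

Thus $\operatorname{Cov}(f(X),\psi_t(X))\le2A\operatorname{Var}[f(X)]^{1/2}$ for every bounded nondecreasing $f$. Take $f=(-R)\vee(\psi_t\wedge R)$. As $\psi_t-f$ is also nondecreasing, the covariance is at least $\operatorname{Var}[f(X)]$. Hence $\operatorname{Var}[f(X)]\le4A^2$ for all $R$. Fatou's lemma, applied to $\frac12(f(X_1)-f(X_2))^2$ as $R\to\infty$, yields (V). ∎

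**Proof of Theorem 1(b).** By part (a), each of (i)–(iii) implies (V), so we assume (V). For almost every $\omega$,
$$\sqrt n\,(\widehat F_n^*-\widehat F_n)[\psi_q]\rightsquigarrow\mathcal N\big(0,\operatorname{Var}[\psi_q(X)]\big).\tag{14}$$
For S1 this is the bootstrap theorem for means with finite variance (Bickel and Freedman 1981, Theorem 2.1). For S2 with $\mathbb E'Y_1=1$, the left-hand side equals
$$\overline Y_n^{-1}n^{-1/2}\sum_{i\le n}(Y_i-1)\big(\psi_q(X_i)-\widehat F_n[\psi_q]\big)$$
on $\{\overline Y_n>0\}$. Lindeberg's theorem applies because $\max_{i\le n}|\psi_q(X_i)|=o(\sqrt n)$ almost surely.

If (Q) holds, Lemma 1(a), Proposition 2 and (14) give (ii) and (iii) with the stated limit.

Suppose that (Q) fails. Then $q<q'$, and $0<F^{*k}(q)<1$ for some $k$ with $p_k>0$. Since $S_k\notin(q,q')$ almost surely whenever $p_k>0$, symmetry of the summands gives
$$\operatorname{Cov}\big(X,\psi_q(X)-\psi_{q'}(X)\big)=(q'-q)\sum_kp_k\operatorname{Cov}\big(S_k,\mathbb 1_{\{S_k>q\}}\big)>0.$$
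These covariances exist because in each of them one variable is bounded. So $Z_q-Z_{q'}$ is nondegenerate, and
$$\mathbb E[Z_q\wedge Z_{q'}]=-\tfrac12\mathbb E|Z_q-Z_{q'}|<0.$$
Hence (ii) fails.

By Proposition 2 and $\Phi_F(q)=\Phi_F(q')$,
$$\zeta_n:=\sqrt n\,\big(\Phi_{\widehat F_n}(q')-\Phi_{\widehat F_n}(q)\big)\rightsquigarrow Z_{q'}-Z_q.$$
Thus $\mathbb P[\limsup_n\zeta_n\ge A]>0$ for every $A$. The Hewitt–Savage zero-one law gives $\limsup_n\zeta_n=\infty$ almost surely. For almost every $\omega$, Lemma 1(c), Proposition 2 and (14) now show that a subsequence of $D_n^*(\omega,\cdot)$ converges in distribution to the centered variable $Z_q$. The limit of $D_n$ has negative mean, so (iii) fails. ∎

**Proof of Theorem 2.** Take $(G_n,P_n)=(\widehat F_n,F)$ or, for fixed $\omega$, $(G_n,P_n)=(\widehat F_n^*,\widehat C_n)$. Proposition A1(a) gives
$$\|G_n-P_n\|_1+\|G_n-P_n\|_2=O_p(n^{-1/2}),\qquad\varepsilon_n:=\|G_n-F\|_2+\|P_n-F\|_2=o_p(1).$$
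By (5) and $m<\infty$,
$$\big|\Theta(G_n,q)-\Theta(P_n,q)-(G_n-P_n)[\psi_q]\big|\le O_p(n^{-1/2})\sum_kp_k\min\{k,k^2\varepsilon_n\}=o_p(n^{-1/2}).$$
Lemma 1(a) and Proposition A1(b) give the two limits. Finally, (3) and (6) imply $|T(G)-T(P)|\le m\|G-P\|_1/(1-\alpha)$. By Proposition A1(a), $T(\widehat C_n)-T(\widehat F_n)=o(n^{-1/2})$ almost surely. ∎

## 4. Conclusions

For i.i.d. claims under (2), the plug-in estimator of the Average Value at Risk of a collective risk is $\sqrt n$-consistent exactly when (V) holds. It has a centered normal limit, and Schemes S1 and S2 are almost surely consistent at that rate, exactly when (Q) holds as well. For strongly mixing claims we have obtained sufficient conditions only, again with just one moment of the claim number. All results treat the claim number distribution as known and fixed.

## Appendix A. Auxiliary Results for i.i.d. Observations

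### Appendix A.1. Truncation Levels

Assume $\mu\ge0$ and $0<\mathbb E[(X^+)^2]<\infty$. For $y>0$ put $v(y):=F[\tau_y^2]^{1/2}$, and define $\kappa(y)$ by
$$\frac{y^2}{\kappa(y)}=v(y)^2+yF[\tau_y]=\mathbb E[(X^+)^2]+\mu y+\mathbb E[X^-(X^-\wedge y)].$$
Set $\kappa(0):=0$. The last expression shows that $\kappa(y)/y$ is nondecreasing and $\kappa(y)/y^2$ is nonincreasing. Also, $\kappa$ is a continuous increasing bijection of $[0,\infty)$, and $b_k=\kappa^{-1}(k)$. This is a one-sided variant of the $K$-function of Klass (1980). For real $k>0$,
$$b_k/k\text{ is nonincreasing},\qquad b_k/\sqrt k\text{ is nondecreasing},\tag{A1}$$
$$kv(b_k)^2\le b_k^2,\qquad0\le kF[\tau_{b_k}]\le b_k,\qquad\mathbb P[X^->b_k]\le1/k.\tag{A2}$$

**Proof of Proposition 1.** We may work with $\psi_0$. Since $\psi_0(x)/x\to m$ as $x\to\infty$, the variable $\psi_0(X^+)$ is square integrable exactly when $X^+$ is. Assume this from now on. For $y\ge0$,
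$$-\psi_0(-y)=\sum_kkp_k\,\mathbb E[y\wedge S_{k-1}^+].$$

If $\mu<0$, choose $L$ with $F[\tau_L]=-c<0$. Apply $(z-ck)^+\le z^2/(4ck)$ to the centered sum of the truncated variables. This gives $\mathbb E S_k^+\le F[\tau_L^2]/(4c)$, so $\psi_0$ is bounded on $(-\infty,0]$.

Let $\mu\ge0$. By (A2), $\mathbb E[(S_k^+)^2]\le2b_k^2$. We claim that $\mathbb ES_k^+\ge cb_k$ for some $c>0$ and all $k\ge1$. For $\mu>0$ this follows from $\mathbb ES_k^+\ge k\mu$ and $b_k\le kb_1$.

For $\mu=0$, put $\Lambda:=(\sum_{i\le k}X_i^2)^{1/2}$ and $y:=\mathbb E\Lambda$. The Marcinkiewicz–Zygmund inequality gives $\mathbb ES_k^+=\frac12\mathbb E|S_k|\ge cy$. Let $\Lambda_i$ be defined as $\Lambda$ with the $i$-th term omitted. Then $\Lambda\ge\sum_iX_i^2/(|X_i|+\Lambda_i)$, where $0/0:=0$. Independence and Jensen's inequality yield
$$y\ge k\,\mathbb E\frac{X^2}{|X|+y}\ge\frac k{2y}\,\mathbb E\big[|X|(|X|\wedge y)\big].$$
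Also $y\ge\sqrt k\,\mathbb E|X|$. Hence $k/\kappa(y)\le C$ for some $C\ge1$. It follows that $\kappa(Cy)\ge k$, that is, $b_k\le Cy$. This proves the claim.

By the Paley–Zygmund inequality, $\mathbb P[S_k^+\ge cb_k/2]$ is bounded away from zero. Thus $\mathbb E[y\wedge S_k^+]\asymp y\wedge b_k$, uniformly in $y\ge0$ and $k\ge1$. Since $b_k/2\le b_{k-1}\le b_k$ for $k\ge2$, we obtain $1+|\psi_0(-y)|\asymp1+\chi(y)$. ∎

### Appendix A.2. Summability along Dyadic Sample Sizes

**Lemma A1.** *In the setting of Appendix A.1, assume $\mathbb E[\chi(X^-)^2]<\infty$. For $M=2^s$, $s\ge0$, put*
$$e_s:=\sum_{1\le k\le M}kp_k\,v(b_k)\sqrt{k/M},\qquad e_s':=M^{-1/2}\,\mathbb E\big[\chi(X^-)(\kappa(X^-)\wedge M)\big],$$
$$\eta_s:=\sum_{k\ge1}kp_k\,b_{k\wedge M}\sqrt{(k\wedge M)/M}.$$
*Then $\sum_se_s^2$, $\sum_s(e_s')^2$ and $\sum_s\eta_s^2\,\mathbb P[X^->b_{2^s}]$ are finite.*

**Proof.** Put $m_j:=\sum_{2^j\le k<2^{j+1}}kp_k$ and $c_j:=m_jv(b_{2^j})$ for $j\ge0$. Then
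$$\sum_jc_j^2\le\mathbb E\Big[\Big(\sum_jm_j|\tau_{b_{2^j}}(X)|\Big)^2\Big]\le\mathbb E\big[(mX^++\chi(X^-))^2\big]<\infty.$$
By (A1) and $v(2y)\le2v(y)$, we have $e_s\le C\sum_{j\le s}c_j2^{(j-s)/2}$. This is square summable by Young's convolution inequality.

For $j\in\mathbb Z$ put $c_j':=\mathbb E[\chi(X^-)^2;\,2^j<\kappa(X^-)\le2^{j+1}]^{1/2}$. This sequence is square summable. Since $\mathbb P[\kappa(X^-)>2^j]\le2^{-j}$, the Cauchy–Schwarz inequality gives $e_s'\le2\sum_jc_j'2^{-|j-s|/2}$. Young's inequality applies again.

Finally, for every $k\ge1$ and $y>0$,
$$\sum_{s:\,2^s\le k,\ b_{2^s}<y}b_{2^s}+\sum_{s:\,2^s>k,\ b_{2^s}<y}b_k\sqrt{k/2^s}\le C(y\wedge b_k).$$
Indeed, $b_{2^s}$ grows at least geometrically by (A1), and the second sum is empty unless $b_k<y$. Therefore $\sum_s\eta_s\mathbb 1_{\{b_{2^s}<y\}}\le C\chi(y)$. Set $y=X^-$, square, and take expectations. ∎

**Lemma A2.** *Let $(X_i)$ be i.i.d. with law $F$. Suppose $0\le g_s\le2^{s/2}h$ with $h\in L^2(F)$, and $\sum_sF[g_s]^2<\infty$. Then $2^{-s}\sum_{i\le2^s}g_s(X_i)\to0$ almost surely.*

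**Proof.** Put $y_{s,i}:=2^{-s}g_s(X_i)$ for $i\le2^s$. Since $h\in L^2(F)$, we have $\max_iy_{s,i}\to0$ almost surely. The expectation of $\sum_{i\ne j}y_{s,i}y_{s,j}$ is at most $F[g_s]^2$, so this sum also tends to zero almost surely. The assertion follows from
$$\Big(\sum_iy_{s,i}\Big)^2\le\sum_{i\ne j}y_{s,i}y_{s,j}+\max_iy_{s,i}\sum_iy_{s,i}.\qquad∎$$

### Appendix A.3. A Fourier Bound

We use the classical formula
$$\int_{\mathbb R}\frac{1-\cos ux}{u^2}\,du=\pi|x|,\tag{A3}$$
whose application to absolute moments of sums is familiar from von Bahr and Esseen (1965).

**Lemma A3.** *Let $G,H\in\mathbf F_1$ have characteristic functions $\varphi_G,\varphi_H$, and put $d:=1-|\varphi_H|^2$. For all $k\ge1$ and $t\in\mathbb R$,*
$$\big|\theta_k(G,t)-\theta_k(H,t)-k(G-H)[\psi^H_{k,t}]\big|\le\frac1{2\pi}\int|\varphi_G-\varphi_H|^2\min\Big\{k^2,\frac4{d^2}\Big\}\frac{du}{u^2}.$$

**Proof.** The signed measure $\varrho:=G^{*k}-H^{*k}-k(G-H)*H^{*(k-1)}$ has total mass zero and first moment zero. By (A3), the expression inside the absolute value equals
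$$\int(x-t)^+\,d\varrho=\frac12\int|x-t|\,d\varrho=-\frac1{2\pi}\int\operatorname{Re}\big(e^{-iut}\hat\varrho(u)\big)\frac{du}{u^2}.$$
Moreover,
$$\hat\varrho=\varphi_G^k-\varphi_H^k-k\varphi_H^{k-1}(\varphi_G-\varphi_H)=(\varphi_G-\varphi_H)^2\sum_{j=0}^{k-2}(j+1)\varphi_H^j\varphi_G^{k-2-j}.$$
The modulus of the last sum is at most $k^2$, and also at most $(1-|\varphi_H|)^{-2}\le4/d^2$. ∎

## Appendix B. Auxiliary Results for the Blockwise Bootstrap

We use two published facts about a centered, strictly stationary real sequence $(Z_i)$ whose strong mixing coefficients are at most $a(i)$.

- If $2<\rho'<r'$ and $a(i)=O(i^{-\vartheta})$ with $\vartheta>\rho'r'/(2(r'-\rho'))$, then $\|\sum_{i\le n}Z_i\|_{L^{\rho'}}\le C\sqrt n\,\|Z_1\|_{L^{r'}}$. Here $C$ depends only on $\rho'$, $r'$ and $a(\cdot)$ (Yokoyama 1980; Shao and Yu 1996, Theorem 4.1).
- If $Z_1\in L^r$ with $r>2$ and $\sum_ia(i)^{1-2/r}<\infty$, then $n^{-1/2}\sum_{i\le n}Z_i$ converges in distribution to a centered normal law. Its variance is the absolutely convergent sum of the autocovariances (Ibragimov 1962).

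Under Assumptions A1 and A2 we can choose $2<\rho<\rho'<r'<r$ such that the first fact applies, and then $\varepsilon>0$ with $2+\varepsilon<2r/r'$. Let $\|\cdot\|$ be the norm of $L^2((1+|x|)^{1+\varepsilon}dx)$. Note that $\|\cdot\|_1+\|\cdot\|_2\le C\|\cdot\|$.

**Proposition A1.** *In the setting of Section 2.2, let Assumptions A1–A3 hold.*

*(a) We have $\mathbb E\|\widehat F_n-F\|^2=O(1/n)$. Almost surely,*
$$\mathbb E'\|\widehat F_n^*-\widehat C_n\|^2=O(1/n),\qquad\|\widehat C_n-F\|\to0,\qquad\|\widehat C_n-\widehat F_n\|=o(n^{-1/2}).$$

*(b) Let $\psi$ be Lipschitz, and let $\sigma_0^2$ be the sum of the autocovariances of $(\psi(X_i))$. Then $\sqrt n(\widehat F_n-F)[\psi]\rightsquigarrow\mathcal N(0,\sigma_0^2)$ and, almost surely, $\sqrt n(\widehat F_n^*-\widehat C_n)[\psi]\rightsquigarrow\mathcal N(0,\sigma_0^2)$.*

**Proof.** *Step 1: Bounds for blocks.* Put $\xi_i:=\mathbb 1_{[X_i,\infty)}-F$ and $\Xi_{i,\ell}:=\xi_i+\dots+\xi_{i+\ell-1}$. We have $\mathbb E|\xi_1(x)|^{r'}\le C(1+|x|)^{-r}$. Minkowski's inequality and the first fact give
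$$\big(\mathbb E\|\Xi_{1,\ell}\|^{\rho'}\big)^{2/\rho'}\le C\ell\int(1+|x|)^{1+\varepsilon-2r/r'}\,dx\le C\ell.$$
This proves the first assertion of (a).

For $L=2^h$ and $j\ge0$ put
$$U_{L,j}:=L^{-1/2}\max\{\|\Xi_{i,\ell}\|:\ jL<i\le(j+1)L,\ \ell\le L\}.$$
Decomposing partial sums into dyadic intervals gives
$$\|U_{L,j}\|_{L^{\rho'}}\le C2^{-h/2}\sum_{i=0}^{h+1}2^{(h+1-i)/\rho'}2^{i/2}\le C.$$
For $i\ge2$, the mixing coefficient between $U_{L,j}$ and $U_{L,j+i}$ is at most $a(i)$, which is summable. Hence the average of $U_{L,j}^\rho\wedge J^{1/4}$ over $0\le j<J$ has variance at most $CJ^{-1/2}$. The average of the excesses over $J^{1/4}$ has mean at most $CJ^{-(\rho'/\rho-1)/4}$. So there are $C_1,\eta>0$ such that, uniformly in $L$,
$$\mathbb P\Big[J^{-1}\sum_{j<J}U_{L,j}^\rho>C_1\Big]\le CJ^{-\eta}.$$

Fix $\gamma'\in(\gamma,1)$. By the Borel–Cantelli lemma, these averages are almost surely bounded over all powers of two $J,L$ with $L\le J^{1/(1-\gamma')}$. Given $\ell\le n^{\gamma'}$, choose powers of two with $\ell\le L<2\ell$ and $2n\le JL<4n$. They satisfy this restriction. Thus almost surely, for all $n$ and all $\ell\le n^{\gamma'}$,
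$$\frac1n\sum_{i\le2n}\|\Xi_{i,\ell}\|^\rho\le C(\omega)\ell^{\rho/2},\qquad\max_{i\le n,\ \ell'\le\ell}\|\Xi_{i,\ell'}\|\le C(\omega)\sqrt\ell\,(n/\ell)^{1/\rho}.\tag{A4}$$

*Step 2: Proof of (a).* Write $\ell=\ell_n$, with $n$ large. Under $\mathbb P'$, $n(\widehat F_n^*-F)$ is a sum of $k_n$ independent blocks. By (A4), each has second moment at most $C\ell$. Hence $\mathbb E'\|\widehat F_n^*-\widehat C_n\|^2\le C/n$ and $\|\widehat C_n-F\|\le C\ell^{-1/2}$.

Let $w_i$ be the expected number of blocks containing the index $i$. Then $n(\widehat C_n-\widehat F_n)=\sum_i(w_i-1)\xi_i$. For $\ell\le i\le n-\ell+1$ we have $w_i=w:=n/(n-\ell+1)$. On each of the two remaining index intervals, $w_i$ is monotone with values in $[0,w]$.

Write the sum as $(w-1)\Xi_{1,n}+\sum_i(w_i-w)\xi_i$. Split $\Xi_{1,n}$ into $k_n$ blocks, note that $(w-1)k_n=O(1)$, and sum by parts on the two boundary intervals. This bounds the norm by a constant times the maximum in (A4), which is $o(\sqrt n)$ since $\rho>2$.

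*Step 3: Proof of (b).* The first assertion is Ibragimov's theorem. Put
$$Y_{i,\ell}:=\ell^{-1/2}\sum_{j=i}^{i+\ell-1}\big(\psi(X_j)-F[\psi]\big),$$
so that $\sqrt\ell\,|Y_{i,\ell}|\le C\|\Xi_{i,\ell}\|$. For a bounded Lipschitz function $g$, the average $A(n,\ell):=n^{-1}\sum_{i\le n}g(Y_{i,\ell})$ has variance at most $C\ell/n$.

Fix $\delta\in(0,1)$ and consider the grid $\{\lceil(1+\delta)^j\rceil:j\ge0\}$. The variances are summable over grid pairs $(n',\ell')$ with $\ell'\le(n')^{\gamma'}$. Hence $A(n',\ell')-\mathbb Eg(Y_{1,\ell'})\to0$ almost surely as $n'\to\infty$, uniformly over such $\ell'$.

Let $n'$ and $\ell'$ be the largest grid points not exceeding $n-\ell_n+1$ and $\ell_n$, respectively. For large $n$,
$$|Y_{i,\ell_n}-Y_{i,\ell'}|\le C\delta|Y_{i,\ell'}|+C\ell_n^{-1/2}\|\Xi_{i+\ell',\,\ell_n-\ell'}\|.$$
By (A4), $|A(n-\ell_n+1,\ell_n)-A(n',\ell')|\le C(\omega)\sqrt\delta$ for large $n$.

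Let $\delta\downarrow0$ along a sequence, and let $g$ range over a countable convergence-determining class. We find that, almost surely, the law of $Y_{I,\ell_n}$ for a uniform starting point $I$ converges weakly to $\mathcal N(0,\sigma_0^2)$. Its $\rho$-th absolute moments are bounded by (A4), so its variance converges to $\sigma_0^2$.

Finally, $\sqrt n(\widehat F_n^*-\widehat C_n)[\psi]$ is $\sqrt{\ell_n/n}$ times a sum of $k_n-1$ independent centered copies of $Y_{I,\ell_n}$, plus a centered term with variance $O(\ell_n/n)$. Lyapunov's theorem, or Chebyshev's inequality if $\sigma_0=0$, completes the proof. ∎
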